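\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\think}{\mathsf{t}}
\newcommand{\hungry}{\mathsf{h}}
\newcommand{\eat}{\mathsf{e}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\force}[1]{\mathord{!}#1}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}

\title{Generalised Dining Philosophers under Clocked Feedback Control:\\
A Short Correctness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
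Choppella, Viswanath and Sanjeev solved the Generalised Dining
Philosophers problem with feedback controllers, both centralised and
distributed. We give a short proof that their controllers are correct.
The hypotheses are theirs: a finite conflict graph, a fixed initial
state, a global clock with choices arriving at alternate cycles, and
meals that end.

For the purposes of the proof, each philosopher runs up a \emph{bill},
which grows except while the philosopher is hungry. The controllers
always give priority to the smaller bill, and starvation freedom follows
by considering the smallest limiting bill. The argument needs no
acyclicity lemma, no paths in the priority graph and no decreasing
metric.
\end{abstract}

\section{Introduction: The Dining Philosophers problem}
\label{sec:intro}

Processes that compete for resources must be kept from using them
together, yet none should be put off indefinitely. Dijkstra's five
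philosophers~\cite{dijkstra71} are the standard illustration of these two
demands. He later replaced their round table by an arbitrary
graph~\cite{ewd625}, and Chandy and Misra~\cite{cm84,cm88} gave the
best-known solution in that setting.

\textbf{Philosopher dynamics:} A philosopher is thinking ($\think$),
hungry ($\hungry$) or eating ($\eat$). It either stays in its present
activity or switches to the next one in the cyclic order
$\think\to\hungry\to\eat\to\think$.

\begin{defn}[\textbf{Generalised Dining Philosophers problem}]
\label{defn:gdp}
Let $G=\langle V,E\rangle$ be an undirected graph without loops, with a
philosopher at each vertex of $V=\{1,\dots,N\}$. A run has \emph{finite
meals} if every philosopher that starts eating later stops. A solution
must guarantee the following on every such run.
\begin{enumerate}
\item \textbf{Safety:} The two ends of an edge are never both eating.
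\item \textbf{Starvation freedom:} Every spell of hunger ends in a meal.
\item \textbf{Non-intrusiveness:} The choice of a thinking or eating
  philosopher to stay or to switch is never overridden.
\end{enumerate}
\end{defn}

Choppella, Viswanath and Sanjeev~\cite{cvs} solve this problem in a
synchronous model, where choices arrive at every second tick of a global
clock. Their hub controller keeps a direction on each edge to record
which end has priority. They prove that it is safe and starvation free,
and that a network of local controllers reproduces its behaviour exactly
\cite[Theorems 4.1, 4.2 and 5.1]{cvs}. The hardest part is starvation
freedom, for which they use four further lemmas, a corollary and three
decreasing metrics.

We prove all three theorems, for the same controllers and under the same
hypotheses. The idea is to charge the philosophers for their time. Hunger
is free, eating costs twice as much as thinking, and prices triple at
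every tick. The latest charge then outweighs all earlier ones, so that
comparing two bills gives the same answer as the controller's priority
rule. A philosopher starves exactly when its bill stays bounded. But the
philosopher with the smallest bounded bill would eventually hold priority
over all its neighbours for good, and so would eat.

Choosing a process with a least number is familiar from Lamport's bakery
algorithm~\cite{lamport74}, and describing edge directions by vertex
labels goes back to Gafni and Bertsekas~\cite{gb81}. What we add is one
non-decreasing label that both describes the priorities of these
controllers and detects starvation. The controllers neither store nor
compute it.

\paragraph{Paper roadmap}
Sections~\ref{sec:systems} and~\ref{sec:one} recall the model.
Section~\ref{sec:hub} proves the hub controller correct, with the main
argument in Section~\ref{subsec:starvation}. Section~\ref{sec:dist} treats
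the local controllers. Section~\ref{sec:related} compares the proof with
earlier ones, and Section~\ref{sec:conc} concludes. The model and the
controllers are taken from~\cite{cvs}, but no result of that or any other
paper is assumed.

\section{Systems and Time}
\label{sec:systems}

As in~\cite{cvs}, which builds on Tabuada~\cite{tabuada}, philosophers and
controllers are systems with a state, an input and an output. The output
depends on the state alone. All systems advance together, once in each
cycle $n=0,1,2,\dots$ of a global clock, and the state and input at cycle
$n$ determine the state at cycle $n+1$. Systems are composed by wiring
outputs to inputs.

\begin{notation}
The value of a variable $x$ at cycle $n$ is $x[n]$. When $n$ is
understood, $x$ stands for $x[n]$ and $x'$ for $x[n+1]$.
\end{notation}

\section{The One Philosopher system}
\label{sec:one}

The state and output of a philosopher is its activity
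$a\in\{\think,\hungry,\eat\}$, initially $\think$. It has two inputs. The
\emph{choice} $b$ is $0$ (stay), $1$ (switch) or $\bot$ (absent). The
\emph{command} $c$ is $\pass$ (follow the choice), $\force0$ (stay) or
$\force1$ (switch).

Let $f_P(a,0)=a$, and let $f_P(a,1)$ be the successor of $a$ in the cyclic
order. The next activity is $a'=f_S(a,b,c)$, where, for
$b,\beta\in\{0,1\}$,
\[
f_S(a,\bot,c)=a,\qquad
f_S(a,b,\pass)=f_P(a,b),\qquad
f_S(a,b,\force\beta)=f_P(a,\beta).
\]

A controller needs one cycle to respond. Throughout the paper, as
in~\cite{cvs}, all choices are therefore $\bot$ at even cycles. At odd
cycles they are arbitrary elements of $\{0,1\}$.

\section{N Diners with Centralised control}
\label{sec:hub}

\subsection{Structure of the Hub controller}

The hub reads the activities $\bar a=(a_j)_{j\in V}$ and outputs the
commands $\bar c=(c_j)_{j\in V}$. Its state consists of $\bar c$ and a
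\emph{priority map} $D$, which gives every edge exactly one direction. We
write $j\mapsto k\in D$, and say that $j$ \emph{dominates} $k$, if the
edge points from $j$ to $k$. Initially all commands are $\pass$, and every
edge points from its larger end to its smaller end.

A vertex is \emph{top} if it dominates all its neighbours. It is
\emph{ready} if it is hungry, is top, and has no eating neighbour. The
control law has two parts.
\begin{enumerate}
\item The map $d_H(D,\bar a)$ is obtained from $D$ by reversing those
  edges $j\mapsto k$ for which $a_j=\eat$ or
  $(a_j,a_k)=(\think,\hungry)$.
\item The command $g_H(D,\bar a)_j$ is $\pass$ if $j$ is not hungry,
  $\force1$ if $j$ is ready with respect to $D$ and $\bar a$, and
  $\force0$ otherwise.
\end{enumerate}
For $N=1$ this is the One Diner controller of~\cite{cvs}, so that case
needs no separate treatment.

\subsection{Composing the hub with the philosophers}

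The composite system evolves by
\begin{equation}
\label{eqn:loop}
D'=d_H(D,\bar a),\qquad
\bar c\,'=g_H(D',\bar a),\qquad
a'_j=f_S(a_j,b_j,c_j).
\end{equation}
Fix a run. ``Ready at cycle $n$'' refers to $D[n]$ and $\bar a[n]$. The
first lemma says that commands are up to date whenever they are obeyed,
and includes non-intrusiveness.

\begin{lemma}[Moves]
\label{lem:moves}
No activity changes in the transition from an even cycle. In the
transition from an odd cycle, a thinking or eating philosopher follows
its choice, a ready one starts eating, and any other hungry one stays
hungry. In particular, only a ready philosopher can start eating.
\end{lemma}

\begin{proof}
At even cycles the choices are $\bot$. So for odd $n$ we have
$\bar a[n]=\bar a[n-1]$, and \eqref{eqn:loop} gives
$\bar c[n]=g_H(D[n],\bar a[n])$. Substitute these commands in $f_S$.
\end{proof}

\subsection{Safety and other invariants}

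\begin{theorem}[Safety]
\label{thm:safety}
At no cycle are two neighbours both eating.
\end{theorem}

\begin{proof}
Nobody eats at cycle $0$. Suppose that neighbours $j$ and $k$ first eat
together at cycle $n+1$. One of them, say $j$, has just started, and so
was ready at cycle $n$. Thus $j\mapsto k\in D[n]$ and $k$ was not eating.
Then $k$ has just started too, although it was not top. This contradicts
Lemma~\ref{lem:moves}.
\end{proof}

Give each activity a \emph{price}:
\[
w(\hungry)=0,\qquad w(\think)=1,\qquad w(\eat)=2.
\]
In these terms, the hub favours the cheaper activity and leaves ties
alone.

\begin{lemma}[Priority rule]
\label{lem:rule}
At every cycle, for all neighbours $j$ and $k$,
\begin{equation}
\label{eqn:rule}
j\mapsto k\in D'
\quad\Longleftrightarrow\quad
w(a_j)<w(a_k)\ \text{ or }\
\bigl(a_j=a_k\text{ and }j\mapsto k\in D\bigr).
\end{equation}
\end{lemma}

\begin{proof}
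Safety excludes the pair $(\eat,\eat)$. So $d_H$ reverses an edge
$j\mapsto k$ exactly when $(a_j,a_k)$ is $(\eat,\think)$,
$(\eat,\hungry)$ or $(\think,\hungry)$, that is, exactly when
$w(a_j)>w(a_k)$.
\end{proof}

The other two invariants of \cite[Theorem 4.1]{cvs} follow at once. We
shall not need them.

\begin{corollary}[Eaters and thinkers]
\label{cor:invariants}
At every odd cycle, an eating vertex is dominated by all its neighbours,
and a hungry vertex dominates all its thinking neighbours.
\end{corollary}

\begin{proof}
For odd $n$ we have $\bar a[n-1]=\bar a[n]$. Apply safety and
\eqref{eqn:rule} at cycle $n-1$.
\end{proof}

\subsection{Starvation freedom}
\label{subsec:starvation}

Define the \emph{bill} $q_j$ of philosopher $j$ by
\[
q_j[0]=N-j,\qquad q_j[n+1]=q_j[n]+3^nN\,w(a_j[n]).
\]
Since $0\le w\le2$, induction gives $0\le q_j[n]<3^nN$.

\begin{lemma}[Priority goes to the smaller bill]
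\label{lem:bill}
If $j\mapsto k\in D[n]$, then $q_j[n]<q_k[n]$.
\end{lemma}

\begin{proof}
We use induction on $n$. At cycle $0$ we have $j>k$, so $N-j<N-k$. For the
step from $n$ to $n+1$, let $j\mapsto k\in D'$. By \eqref{eqn:rule} there
are two cases.
\begin{enumerate}
\item $w(a_j)<w(a_k)$: Then
  $q'_j<3^nN\bigl(1+w(a_j)\bigr)\le 3^nN\,w(a_k)\le q'_k$.
\item $a_j=a_k$ and $j\mapsto k\in D$: Then $q_j<q_k$ by the induction
  hypothesis, and both bills grow by the same amount.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Starvation freedom]
\label{thm:starvation}
In a run with finite meals, every hungry philosopher eventually eats.
\end{theorem}

\begin{proof}
Each bill is a non-decreasing sequence of integers. Its limit is finite
exactly when the philosopher is hungry from some cycle on. Suppose that
some limit is finite, and let $j$ have the smallest limit.

Each of the $N$ bills eventually reaches or passes that value. So from
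some cycle on, $j$ is hungry and $q_j\le q_k$ for all $k$, and hence $j$
is top by Lemma~\ref{lem:bill}. From then on no neighbour of $j$ is ready,
so none starts a meal. Once the neighbours' meals in progress have ended,
$j$ is ready at every cycle. By Lemma~\ref{lem:moves} it starts eating, a
contradiction.

Thus nobody stays hungry for ever, and hunger can end only in eating.
\end{proof}

This contains the three clauses of \cite[Theorem 4.2]{cvs}. That an eater
finishes is the hypothesis, there as here. That a hungry top vertex eats
is a special case. That a hungry vertex becomes top holds because it is
ready at the odd cycle just before its meal.

\section{Distributed Solution with local controllers}
\label{sec:dist}

\subsection{Local controller for a vertex $j$}

Now replace the hub by one controller $L_j$ for each vertex $j$. It reads
the vector $\vec a_j$ of the activities of $j$ and its neighbours, and
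sends the command $c_j$ to philosopher $j$. Its state consists of $c_j$
and a vector $\vec d_j$ with one bit $d_j(k)$ for each neighbour
$k$.\footnote{In~\cite{cvs} the bits are indexed by port numbers. We index
them by the neighbours attached to those ports.} Initially $c_j=\pass$,
and $d_j(k)$ is true exactly when $j>k$. The composite system evolves by
\[
d'_j(k)=d_L\bigl(d_j(k),a_j,a_k\bigr),\qquad
c'_j=g_L\bigl(\vec d_j^{\;\prime},\vec a_j\bigr),\qquad
a'_j=f_S(a_j,b_j,c_j).
\]
The function $d_L(d,a_j,a_k)$ is given by the following table, in which
the activities are listed in order of price.
\[
\begin{array}{c|ccc}
 & a_k=\hungry & a_k=\think & a_k=\eat\\ \hline
a_j=\hungry & d      & \true  & \true\\
a_j=\think  & \false & d      & \true\\
a_j=\eat    & \false & \false & d
\end{array}
\]
The command $g_L(\vec d,\vec a_j)$ is $\pass$ if $j$ is not hungry. It is
$\force1$ if $j$ is hungry, all bits of $\vec d$ are true and no neighbour
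is eating. Otherwise it is $\force0$.

\subsection{Correctness in the Distributed case}

\begin{theorem}[The local controllers reproduce the hub]
\label{thm:dist}
Give the centralised and the distributed system the same choices. At
every cycle they have the same activities and the same commands, and for
all neighbours $j$ and $k$, the bit $d_j(k)$ is true exactly when
$j\mapsto k\in D$.
\end{theorem}

\begin{proof}
This holds initially. Assume it at some cycle. The next activities agree,
because $f_S$ receives the same arguments. The table returns $\true$
exactly when $w(a_j)<w(a_k)$, or when $a_j=a_k$ and $d$ is true. This is
\eqref{eqn:rule}, so the next bits agree with $D'$. In particular, all
bits of $\vec d_j^{\;\prime}$ are true exactly when $j$ is top in $D'$.
Hence $g_L$ and $g_H$ give the same next commands.
\end{proof}

It follows that $d_j(k)=\neg d_k(j)$ at every cycle. This condition, which
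is imposed as part of the wiring in~\cite{cvs}, is therefore met
automatically. Together with Lemma~\ref{lem:moves} and
Theorems~\ref{thm:safety} and~\ref{thm:starvation}, the theorem gives the
full result.

\begin{corollary}[Correctness]
On every finite conflict graph, with the initial states given above and
with choices present exactly at the odd cycles, both the hub and the
network of local controllers solve the problem of
Definition~\ref{defn:gdp}.
\end{corollary}

\begin{remark}[Polled dynamics]
The theorems of~\cite{cvs} are phrased for the \emph{polled} run, which
consists of the odd cycles, so our statements cover them. The recurrence
used there for that run is also easy to recover. Cycle $1$ has the same
state as cycle $0$. By \eqref{eqn:rule}, a second update with unchanged
activities has no effect, so $D[n+1]=D[n]$ for odd $n$. For such $n$ we
also have $\bar a[n+2]=\bar a[n+1]$, and therefore
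\begin{align*}
\bar c[n]&=g_H(D[n],\bar a[n]),\\
a_j[n+2]&=f_S(a_j[n],b_j[n],c_j[n]),\\
D[n+2]&=d_H(D[n],\bar a[n+2]).
\end{align*}
Theorem~\ref{thm:dist} carries this over to the local controllers.
\end{remark}

\section{Related Work}
\label{sec:related}

We first compare the argument with the one it replaces, then with proofs
for related protocols, and finally record the ideas it borrows.

\subsection{Comparison with the proof of Choppella, Viswanath and Sanjeev}

The only earlier proof we know for these controllers is that
of~\cite{cvs}; our comparison and numbering refer to the arXiv text. For
starvation freedom it shows that the priority map is acyclic (Lemma~4.5).
It then shows that a waiting vertex gains no dominators (Lemma~4.6), stays
top once it is top (Corollary~4.1), gains no eating neighbours while top
(Lemma~4.7), and gains no ancestors (Lemma~4.8, by induction on longest
paths). Finally it defines three metrics and proves that each decreases.
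The last is a lexicographic pair built from a transitive closure and sums
of remaining meal times.

Section~\ref{subsec:starvation} replaces all of this with one induction
about a single edge and one choice of a minimum. The observation that a
top vertex blocks new meals is kept, as one sentence in the proof of
Theorem~\ref{thm:starvation}. Acyclicity is a consequence of
Lemma~\ref{lem:bill}, but is never invoked.

There are two smaller savings. Working directly with clock cycles removes
the need to derive the polled dynamics first.\footnote{That derivation
uses the idempotence of $d_H$ \cite[Lemma 4.1]{cvs}, which needs a safe
activity map: an edge between two eaters would be reversed at every
update. Theorem~\ref{thm:safety} shows, without using idempotence, that
this case never arises.} Also, ordering the activities by price shows that
$d_H$ and $d_L$ apply the same rule in every run. This replaces the case
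analysis in the proof of \cite[Theorem 5.1]{cvs}.

\subsection{Early works and other approaches}

Dijkstra's first solution in~\cite{ewd625} already records precedence by
directing edges. His philosophers announce themselves in mutually
exclusive actions, so simultaneous arrivals do not occur. Chandy and
Misra~\cite{cm84} keep a precedence graph acyclic and reason about the
depth of a process in it; Barbosa~\cite{barbosa} surveys this family of
methods. Charpentier and Chandy~\cite{cc99} isolate the priority mechanism
and prove it correct using acyclicity and reachability sets, an argument
that Ehmety has formalised in Isabelle~\cite{ehmety}.
Hesselink~\cite{hesselink} works in a harder, asynchronous setting. He
lets the graph of forks have cycles, but adds a first-come first-served
layer whose priority relation is proved to remain well-founded.

These works concern other protocols, and do not directly give the
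theorems above. The acyclicity method can be shortened for the present
controllers by choosing a starving vertex that no starving vertex
dominates. Even then it needs three facts about the evolving graph: that
it stays acyclic, that a starving vertex keeps its outgoing edges, and
that such a vertex eventually dominates every neighbour that does not
starve. With bills, Lemma~\ref{lem:bill} does the work of all three.

\subsection{Tickets, heights and history counters}

Serving the least ticket is the principle of Lamport's bakery
algorithm~\cite{lamport74} and of the algorithm of Ricart and
Agrawala~\cite{ra81}, and the end of our proof follows that familiar
pattern. In those algorithms the tickets are part of the protocol, and
ties are broken by fixed identifiers. An arrival time paired with a fixed
identifier does not describe the present controllers. On a single edge,
if both philosophers become hungry at the first opportunity, then $2$ eats
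first. If instead $2$ dines alone, returns to thinking, and both then
become hungry together, $1$ eats first. The bill accounts for such ties
without treating them separately.

Representing an orientation by ordered vertex labels is the height method
of Gafni and Bertsekas~\cite{gb81}. Recording a history as a number, with
the newest event as the leading digit, is the device behind the ageing
counters used in page replacement~\cite{tanenbaum}. Variables that exist
only for a proof are the auxiliary variables of Owicki and
Gries~\cite{og76}. We have not seen these ideas combined for the
controllers of~\cite{cvs}.

\section{Conclusion and Future Work}
\label{sec:conc}

The controllers of Choppella, Viswanath and Sanjeev behave as though they
compared bills that stop growing only during hunger. On a finite graph
with finite meals, this makes starvation freedom a matter of choosing the
smallest limit.

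The proof relies on the global clock, which ensures that both ends of an
edge see the same pair of activities. It would be interesting to find an
equally short argument for controllers that learn of their neighbours'
activities only after unpredictable delays.

\end{document}
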